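# Sample Complexity of Tree Search with Running Averages: Pseudocosts and Beyond

Claude

*Autonomous unpublished manuscript*

## Abstract

Integer programming solvers choose branching variables using pseudocosts, which are running averages over the whole search. For such history-dependent scoring rules, the pseudo-dimension bound of Balcan, Prasad, Sandholm, and Vitercik is linear in the tree-size cap $\kappa$. We determine how far the exponent of $\kappa$ can be lowered for 0/1 programs, in exact arithmetic and up to factors polynomial in the input length and the number of weights. For scoring rules that are piecewise polynomials of fixed degree $r$ in the pseudocosts, with short rational coefficients, the worst-case exponent is $2r/(2r+1)$. We first show that three linear scores (the smaller, the larger, and the upward estimated gain) already force the exponent $2/3$. Next, for every $r$, we design $2r+1$ scoring rules that force $2r/(2r+1)$. Both lower bounds use best-bound node selection and apply to every learning algorithm. Finally, we prove the matching upper bound for any number of weights, in a general model of tree search with additive statistics.

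## 1 Introduction

Branch-and-bound (B&B) learns about an integer program (IP) while solving it. After each branching it records how much the bound from the linear programming (LP) relaxation moved. Averages of these records, called *pseudocosts*, guide its later decisions. There are many ways to turn pseudocosts into a score, and it is natural to learn a weighted combination of them from a training set of IPs.

We study how large that training set must be. Balcan, Prasad, Sandholm, and Vitercik [5, Theorem 5.2] proved that tuning $d$ weights in a tree search with $\kappa$ rounds has pseudo-dimension
$$O\Big(d\kappa\sum_j\log T_j+d\log d\Big),$$
where $T_j$ is the number of actions available in the $j$th step of a round. Their theorem allows arbitrary scoring rules, but $\kappa$ can be exponential in the number of variables. For *path-wise* rules, which see only the path from the root to the current node, $\kappa$ can be replaced by a polynomial in the depth [4, 6]. Pseudocosts are not path-wise.

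We show that for rules built from pseudocosts the worst-case dependence on $\kappa$ is a fractional power, determined by the algebraic degree of the scores.

### 1.1 Summary of main contributions and overview of techniques

Our results for B&B concern 0/1 programs, real weights, and exact arithmetic. Section 2 gives the precise conventions.

Our first contribution is a lower bound for convex combinations of three scores: the smaller, the larger, and the upward estimated gain of a variable. Under best-bound node selection, and on IPs of length $\operatorname{polylog}\kappa$, the pseudo-dimension is $\widetilde\Omega(\kappa^{2/3})$. Moreover, every learner needs $\widetilde\Omega(\kappa^{8/3}/\varepsilon^2)$ samples to come within $\varepsilon<\kappa/128$ of the best expected tree size. (Tildes hide powers of $\log\kappa$.)

Our second contribution raises the pseudo-dimension lower bound to $\widetilde\Omega(\kappa^{2r/(2r+1)})$ for a purpose-built list of $2r+1$ scoring rules of degree $r$. Consequently, no fixed exponent below one is valid in the generality of [5], even if polynomial factors in the input length are allowed.

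Both proofs make B&B run a binary search on its own weights. A single branching contributes only a short rational number to a pseudocost, so writing down an $N$-bit threshold takes about $N$ branchings. We avoid rewriting the whole threshold at every step by splitting it into $2r$ pieces that change at different speeds. A score of degree $r$ can combine $r$ pieces by multiplication and another $r$ by division.

Our third contribution is a matching upper bound. For any scoring rules of degree $r$, the pseudo-dimension is at most $\kappa^{2r/(2r+1)}$ times a polynomial in the input length and the number of weights. This gives $\kappa^{2/3}$ for linear scores and $\kappa^{4/5}$ when the product score is included. The proof compresses the run of the algorithm. It rests on one observation: if several polynomials satisfy a linear relation, then the same combination of their translates has lower degree.

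### 1.2 Related work

**Pseudocost branching.** Pseudocosts are due to Bénichou et al. [8]. Weighted combinations of the smaller and larger estimated gains are studied in [2, 15], and the product score in [1]. That work is computational.

**Provable guarantees for tree search configuration.** Balcan et al. [4, 5, 6] proved the upper bounds discussed above. Cheng and Basu [11] removed the $d\log d$ term from the bound of [5] and extended it to piecewise polynomial policies, including neural networks. Their bounds remain linear in the number of rounds. Khalife and Lodi [14] proved lower bounds for learning cuts in terms of the capacity of the network that generates them. In our lower bounds the number of weights is constant, and the capacity comes from the search. Sharma [18] encodes sequences of decisions in a parameter to prove hardness and capacity results for several configuration problems.

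**Techniques.** Shattering by reading the digits of a parameter is the bit-extraction method from neural network theory [7]. Embedding a computation in the run of an optimization algorithm has precedents for the simplex method [12, 13]. The device of letting one branching decision choose between a small tree and a huge one appears in [4]. Our upper bound maintains a convex set of candidate parameters, as in online learning of halfspaces [16].

## 2 Problem formulation

### 2.1 Branch-and-bound with pseudocosts

We consider programs $\min\{c^Tx: Ax\le b,\ x\in\{0,1\}^n\}$ with rational data of encoding length at most $\ell$. The LP solver is deterministic and returns an optimal vertex.

Suppose B&B branches on a variable $v$ with fractional LP value $\bar v$. Put $f^-=\bar v$ and $f^+=1-\bar v$. Both children are solved at once. If the child in direction $\pm$ is feasible and its LP value exceeds its parent's by $\Delta^\pm$, then B&B adds $\Delta^\pm/f^\pm$ to a sum $\sigma_v^\pm$ and adds one to a count $\eta_v^\pm$. The *pseudocost* is $\sigma_v^\pm/\eta_v^\pm$, or $1$ if the count is zero. At a later node, the *estimated gain* $g_v^\pm$ is the current $f^\pm$ times the pseudocost.

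Given scoring rules $\mathtt{score}_1,\dots,\mathtt{score}_d$ and weights $\mu$, B&B branches on the fractional variable maximizing $\sum_k\mu_k\mathtt{score}_k$. Ties go to the lowest index. Unless stated otherwise, it selects an open node of least LP value (*best-bound* selection), with any fixed rule for ties. It fathoms by infeasibility, integrality, and bound, and uses no cuts, presolve, or heuristics. We write $f_\mu(I)$ for the number of nodes it creates on $I$, capped at $\kappa$.

**Definition 2.1.** A scoring rule has *degree $r$* if every score it assigns is the value of a polynomial of degree at most $r$ in the sums $\sigma_v^\pm$, whose coefficients are rationals with $\operatorname{poly}(\ell)$ bits. The choice of polynomial may depend on the action and on the entire history.

LP vertices and counts have $\operatorname{poly}(\ell)$ bits. Hence $g_v^+$, $\min(g_v^-,g_v^+)$, and $\max(g_v^-,g_v^+)$ have degree one. So does the best-estimate node score computed from the current pseudocosts, which is the LP value plus $\sum_v\min(g_v^-,g_v^+)$. The product score $g_v^-g_v^+$ has degree two. Throughout, $r\ge1$ is fixed, and constants and polynomials may depend on it.

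### 2.2 Learning theory background

The pseudo-dimension $\operatorname{Pdim}(\{f_\mu\})$ is the largest number of inputs that can be assigned thresholds so that every above/below pattern is realized by some $\mu$. An *$(\varepsilon,\delta)$-learner* receives independent samples from an arbitrary distribution over IPs. With probability $1-\delta$, it must return weights whose expected value of $f_\mu$ is within $\varepsilon$ of optimal.

We use two classical results [3]. First, $O\big((\kappa/\varepsilon)^2(\operatorname{Pdim}+\log(1/\delta))\big)$ samples suffice (see also [5, Section 2.2]). Second, agnostically learning a binary class of VC dimension $N$ to excess error $\varepsilon'<1/64$, with $\delta<1/64$, requires at least $N/(320\varepsilon'^2)$ samples [3, Theorem 5.2].

## 3 Learning pseudocost branching policies

In this section $\mu$ ranges over the probability simplex.

**Definition 3.1.** A list of scoring rules is *$\alpha$-hard* if there is a constant $C$ such that, for all large $\kappa$, the following hold on the feasible 0/1 programs of length at most $\log^C\kappa$.

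1. The pseudo-dimension of $\{f_\mu\}$ is at least $\kappa^\alpha/\log^C\kappa$.
2. For $\varepsilon<\kappa/128$ and $\delta<1/64$, every $(\varepsilon,\delta)$-learner needs at least $(\kappa/\varepsilon)^2\kappa^\alpha/\log^C\kappa$ samples.

We first show how to program B&B (Section 3.1) and describe the program we will run (Section 3.2). We then apply it to linear scores (Section 3.3) and to scores of higher degree (Section 3.4).

### 3.1 Programming the search

Define the *excess* of a variable by $\xi_v^\pm=\sigma_v^\pm/2-2\eta_v^\pm$, and let $\xi_v=(\xi_v^-,\xi_v^+)$. When $v$ has LP value $1/2$ and positive counts,
$$g_v^\pm=2+\xi_v^\pm/\eta_v^\pm. \tag{1}$$
Call a scoring rule *calibrated* if it gives score $c$ to every variable with $g_v^-=g_v^+=c$, except possibly the first variable. Convex combinations of calibrated rules are calibrated.

The first $4r+2$ variables will serve as *registers*. We call the first two $a$ and $b$. A *network* consists of a sequence of gates and a set of loads.

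- A *gate* is the constant $1$, the NAND of two earlier gates, or a *query*. The last gate is a NAND.
- A *load* specifies a source gate, a register, a rational vector in $[-3,3]^2$, and an interval of positions after the source. It is *active* on that interval if its source has value $1$.

The size of a network is its number of gates and loads. Networks of size $T$ are *succinct* if a Boolean circuit of size $\operatorname{polylog}T$ maps the index of each gate or load to its description.

**Lemma 3.2.** For a succinct network of size $T\le\kappa$, there are a feasible 0/1 program of length $\operatorname{polylog}\kappa$ and a number $\kappa_0=O(T+\log\kappa)$ such that the following hold under every calibrated scoring rule.

1. B&B evaluates the gates in order. It evaluates a query by branching at a node whose only fractional variables are $a=b=1/2$. The value is $1$ if it chooses $a$, and $0$ otherwise.
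2. At each query, the excess of every register is the sum of its active loads.
3. At each query, $\eta_a^-=\eta_a^+=:\eta_a\ge4$, and likewise for $b$. The difference $\eta_a-\eta_b$ is the number of earlier queries with value $1$ minus the number with value $0$.
4. The uncapped tree has exactly $\kappa_0$ nodes if the last gate is $1$, and at least $\kappa$ nodes otherwise.

The number $\kappa_0$ does not change if the inputs of NAND gates are rewired.

*Proof sketch.* The top of the tree enumerates a list of instructions. Each instruction observes which of two variables B&B prefers, waits in the queue of open nodes, and later changes the excess of a third variable accordingly. LP values act as time stamps, so best-bound selection executes these operations in the intended order. The full proof is in Appendix A.

A load is a short rational number, but many loads can add up to a very precise one. For $M\ge2$, let $P(M)$ be the smallest product of an initial segment of the primes that exceeds $2^M$. The next lemma, also proved in Appendix A, follows from partial fractions and fast arithmetic.

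**Lemma 3.3.** There is a succinct network fragment of size $M\operatorname{polylog}M$, with no queries, whose inputs are the binary digits of an integer $Z\in[0,2^M]$ and whose active loads sum to $Z/P(M)$. This sum can be placed with either sign in either coordinate of any register, over any interval following the fragment.

### 3.2 A binary search with many time scales

Let $h\ge2$ and $N=h^{2r}$. Binary search finds the digits $\beta_1,\dots,\beta_N$ of $\lambda\in[0,1)$ by asking, at step $t=0,\dots,N-1$, whether $\lambda$ is at least the binary fraction $0.\beta_1\cdots\beta_t1$.

Write $t=\sum_{j=1}^{2r}i_jh^{2r-j}$ with $0\le i_j<h$. Cut the string $\beta_1\cdots\beta_t1$ into consecutive pieces of lengths
$$i_1h^{2r-1},\ \dots,\ i_{2r-1}h,\ i_{2r}+1.$$
Let $Z_j$ be the integer written by piece $j$, and let $E_j$ be $2$ raised to the length of that piece. The threshold equals $\sum_jZ_j/(E_1\cdots E_j)$. Multiplying by $E_1\cdots E_r$ turns the question into
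$$\lambda E_1\cdots E_r\ \ge\ \sum_{j\le r}Z_jE_{j+1}\cdots E_r+\sum_{j>r}\frac1{E_{r+1}}\cdots\frac1{E_{j-1}}\cdot\frac{Z_j}{E_j}. \tag{2}$$
Put $M_j=h^{2r+1-j}$, $C_j=2^{M_j}$, and $P_j=P(M_j)$, and define
$$(X_j,Y_j)=\frac1{P_j}\begin{cases}(E_j,\ Z_j)&j\le r,\\ (C_j/E_j,\ C_jZ_j/E_j)&j>r.\end{cases}$$
These numbers lie in $[0,1]$. Their numerators are integers in $[0,C_j]$ whose binary digits are constants or earlier answers.

A *search network* asks one query per step and calls its answer $\beta_{t+1}$. At that query, each register coordinate holds a fixed signed sum of the numbers $X_j,Y_j$. We allow $O(1)$ further gates and loads per step, in a fixed pattern.

**Lemma 3.4.** Fix a list of calibrated scoring rules. Suppose that for every large $h$ there is a search network such that

1. for every $\mu$, the answers $\beta_1,\dots,\beta_N$ depend only on $\mu$; and
2. for every $\lambda\in[3/4,1)$, some $\mu$ makes each answer equal to the truth value of (2).

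Then the list is $\frac{2r}{2r+1}$-hard.

*Proof.* The pair $(X_j,Y_j)$ changes only when $(i_1,\dots,i_j)$ does, so it must be loaded $h^j$ times. By Lemma 3.3, each time costs $h^{2r+1-j}\operatorname{polylog}h$. The network therefore has size $h^{2r+1}\operatorname{polylog}h$. It is succinct, because the position, inputs, and interval of each fragment are given by elementary arithmetic on $j,i_1,\dots,i_j$.

For $t\in\{3,\dots,N\}$ and $c\in\{0,1\}$, append two NAND gates so that the last gate is $1$ exactly when $\beta_t=c$. Let $I_{t,c}$ be the program given by Lemma 3.2. All these programs have the same $\kappa_0$, and we can choose $h\ge\kappa^{1/(2r+1)}/\operatorname{polylog}\kappa$ so that $\kappa_0\le\kappa/2$. For every $\mu$ in the simplex,
$$f_\mu(I_{t,c})=\kappa_0+(\kappa-\kappa_0)\,\mathbf 1[\beta_t(\mu)\ne c]. \tag{3}$$
By the second hypothesis, $(\beta_3(\mu),\dots,\beta_N(\mu))$ takes every value in $\{0,1\}^{N-2}$. Thus the pseudo-dimension is at least $N-2$.

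By (3), an $(\varepsilon,\delta)$-learner is also an agnostic learner for the classifiers $t\mapsto\beta_t(\mu)$, with excess error at most $2\varepsilon/\kappa$. It therefore needs at least $(N-2)\kappa^2/(1280\varepsilon^2)$ samples. ∎

### 3.3 Learning linear scores

**Theorem 3.5.** The list $\min(g_v^-,g_v^+),\ \max(g_v^-,g_v^+),\ g_v^+$ is $\frac23$-hard.

*Proof.* These rules are calibrated. Take $r=1$, and write
$$\phi(x)=\mu_1\min(x^-,x^+)+\mu_2\max(x^-,x^+)+\mu_3x^+.$$
By (1), a query compares $\phi(\xi_a)/\eta_a$ with $\phi(\xi_b)/\eta_b$. At each step we load
$$\xi_a=(-Y_1,\ X_1-Y_1),\qquad \xi_b=(Y_2,\ -Y_2).$$

To keep the counts equal, follow each query with a second one. For the second query, add $(-3,-3)$ to $\xi_a$ if the first answer was $1$, and add $(3,3)$ otherwise. At that point $|\phi(\xi_a)|\ge2$ and $|\phi(\xi_b)|\le1$, while the counts are at least $4$ and differ by one. So the second answer is the opposite of the first. By induction and Lemma 3.2, $\eta_a=\eta_b$ at the first query of every step.

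That query therefore has value $1$ exactly when
$$(\mu_2+\mu_3)X_1-Y_1\ \ge\ (2\mu_2-1)Y_2,$$
so the answers depend only on $\mu$. On the other hand, dividing (2) by $P_1$ gives $\lambda X_1-Y_1\ge\zeta Y_2$, where $\zeta=P_2/(C_2P_1)\le1/2$. The two tests agree for
$$\mu=\Big(1-\lambda,\ \tfrac{1+\zeta}2,\ \lambda-\tfrac{1+\zeta}2\Big),$$
which lies in the simplex when $\lambda\in[3/4,1)$. Lemma 3.4 applies. ∎

### 3.4 Learning scores of higher degree

**Theorem 3.6.** For every $r\ge1$, some list of $2r+1$ scoring rules of degree $r$ is $\frac{2r}{2r+1}$-hard.

*Proof.* Define signed monomials of degree at most $r$ by
$$\pi_0=X_1\cdots X_r,\qquad \pi_j=\begin{cases}-Y_jX_{j+1}\cdots X_r&1\le j\le r,\\ -X_{r+1}\cdots X_{j-1}Y_j&r<j\le2r.\end{cases}$$
For $j=0,\dots,2r$, let $\mathtt{score}_j(v)=g_v^++\mathbf 1[v=a]\,\pi_j$. Here $\pi_j$ is evaluated at the upward excesses of the $4r$ registers other than $a$ and $b$. These rules are calibrated and have degree $r$.

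Load the numbers $X_j,Y_j$ into those registers, and leave $\xi_a=\xi_b=0$. A query then has value $1$ exactly when $\sum_j\mu_j\pi_j\ge0$, whatever the counts are. Inequality (2) has the form $\lambda c_0\pi_0+\sum_{j\ge1}c_j\pi_j\ge0$, with positive constants $c_j$ that do not depend on the step. Take $\mu$ proportional to $(\lambda c_0,c_1,\dots,c_{2r})$ and apply Lemma 3.4. ∎

## 4 Sample complexity of generic tree search with additive statistics

We now show that no construction can do better. A rational vector has *height at most $H$* if its entries are at most $2^H$ in absolute value and have a common denominator at most $2^H$. For heights at least one, the height of a sum is at most the sum of the heights. The height of a tuple of polynomials is that of its coefficient vector.

**Definition 4.1.** An algorithm with parameter $\mu\in\mathbb R^d$ is *$(r,B)$-additive* if it has the following form.

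- It runs for at most $\kappa\le2^B$ rounds and maintains statistics $S\in\mathbb Q^q$, initially zero. Here $d,q\le B$.
- After each round it adds a vector of height at most $B$ to $S$.
- It accesses $\mu$ only through *comparisons*. A comparison returns the sign ($-$, $0$, or $+$) of $\mu\cdot Q(S)$, where $Q$ is a $d$-tuple of polynomials of degree at most $r$ and height at most $B$.

The comparisons, the increments, and the final cost $f_\mu$ may be arbitrary functions of the input and the signs returned so far.

**Theorem 4.2.** Every $(r,B)$-additive algorithm satisfies
$$\operatorname{Pdim}(\{f_\mu:\mu\in\mathbb R^d\})\le\operatorname{poly}(B)\,\kappa^{2r/(2r+1)}.$$

Fix an input, and call the sequence of signs in a run its *transcript*. We bound the number of transcripts by giving each one a short encoding.

### 4.1 Encoding a run

Let $V_i$ be the space of $d$-tuples of rational polynomials in $q$ variables of degree at most $i$, with $V_{-1}=\{0\}$. Put $D=\dim V_r\le\operatorname{poly}(B)$ and $L=10rD^2$.

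**Lemma 4.3.** Let $0\le i\le r$ and $H,H'\ge1$. Suppose $A_0,\dots,A_D\in V_i$ have height at most $H$, and $e_0,\dots,e_D\in\mathbb Q^q$ have height at most $H'$. There are integers $c_s$, not all zero and depending only on the $A_s$, such that $\sum_s|c_s|\le2^{LH}$ and
$$A'(x)=\sum_sc_sA_s(x+e_s)$$
lies in $V_{i-1}$ and has height at most $2L(H+H')$.

*Proof.* Clearing denominators and applying Cramer's rule gives a nontrivial relation $\sum_sc_sA_s=0$ with $|c_s|\le D!\,2^{(2D+1)H}$. Translation does not change the terms of degree $i$, so these cancel in $A'$. Each $A_s(x+e_s)$ has a common denominator at most $2^{H+rH'}$ and coefficients at most $D2^{r+H+rH'}$ in absolute value. Summing gives the height bound. ∎

Set
$$h=\lceil\kappa^{1/(2r+1)}\rceil,\qquad H_k=B(10Lh)^{2r-k}\quad(0\le k\le2r).$$

The parameters producing a given transcript solve a homogeneous system of linear equations and strict inequalities, each of height $\operatorname{poly}(B)\kappa$. We may therefore choose such a parameter $\mu\in[-1,1]^d$ that is rational and has height $\operatorname{poly}(B)\kappa$.

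The encoder knows $\mu$. The decoder simulates the algorithm, and both maintain a polytope $K\ni\mu$, initially $[-1,1]^d$. Write
$$w_K(z)=\max_{\mu'\in K}\mu'\cdot z-\min_{\mu'\in K}\mu'\cdot z.$$
This is a seminorm in $z$, and it can only decrease as $K$ shrinks.

Let $0\le i,j\le r$. A *collision of type $(i,j)$*, at *level* $k=i+j$, is a pair $A\in V_i$, $U\in V_j$, both of height at most $H_k$, such that for the current $S$ and $K$,
$$\mu\cdot U(S)\ne0\quad\text{and}\quad 2^{-H_k}\le\frac{w_K(A(S))}{|\mu\cdot U(S)|}\le2^{H_k}.$$
Thus the decoder's uncertainty about one quantity is comparable to the true size of another.

To *refine* a collision, the encoder sends its type and $A$. It then divides the range of $\mu'\cdot A(S)$ over $K$ into $2^{10LH_k}$ equal closed intervals and names one containing $\mu\cdot A(S)$. Both parties restrict $K$ accordingly. This takes $O(LH_k)$ bits.

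At a comparison with $z=Q(S)$, there are three cases.

1. If the sign of $\mu'\cdot z$ is constant on $K$, nothing is sent. The decoder can recognize this case.
2. Otherwise, if $\mu\cdot z=0$, the encoder says so, and $K$ is intersected with $z^\perp$.
3. Otherwise, the encoder sends the sign of $\mu\cdot z$ and the integer $e$ with $2^{e-1}<|\mu\cdot z|\le2^e$. Both parties impose $0\le\operatorname{sign}(\mu\cdot z)\,\mu'\cdot z\le2^e$ on $K$. Then, as long as a collision exists, the encoder refines one **of least level**. A flag bit announces whether another refinement follows.

### 4.2 Counting refinements

**Lemma 4.4.** Let $k=i+j$. Any $h^{2r+1-k}$ consecutive rounds contain at most $D^2$ refinements of type $(i,j)$.

*Proof.* Put $H=H_k$ and $\Gamma=2^{LH}$. Take any finite set of these refinements. For refinement $s$, let $(A_s,U_s)$ be the collision, and let $S_s,K_s$ be the state just before it. Put $\rho_s=|\mu\cdot U_s(S_s)|$.

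Each difference $S_s-S_t$ has height at most $Bh^{2r+1-k}\le hH$. With these differences as shifts, Lemma 4.3 produces tuples of height at most $4LhH$. This is at most $H_{k-1}$ when $k\ge1$.

*The values $\rho_s$ occupy few scales.* Suppose $D+1$ of them differ pairwise by factors of at least $2\Gamma$. Take the integers $c_s$ of Lemma 4.3 for the corresponding $U_s$. Among the indices with $c_s\neq0$, let $t$ have the largest $\rho_t$. Define
$$U'(x)=\sum_sc_sU_s(x+S_s-S_t)\in V_{j-1}.$$
Then $U'(S_t)=\sum_sc_sU_s(S_s)$. The terms with $s\ne t$ contribute at most $\rho_t/2$ in absolute value to $\mu\cdot U'(S_t)$, so
$$\rho_t/2\le|\mu\cdot U'(S_t)|\le\Gamma\rho_t.$$
If $j=0$, this contradicts $U'=0$. If $j>0$, then $(A_t,U')$ was a collision of type $(i,j-1)$ just before refinement $t$, since $H_{k-1}\ge10LH$. This contradicts the choice of least level.

Now sort the $\rho_s$, and start a new group whenever a value is at least $2\Gamma$ times the first value of the current group. We have shown that there are at most $D$ groups.

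*Each group is small.* Suppose one group contains $D+1$ refinements. Take the integers $c_s$ of Lemma 4.3 for their tuples $A_s$. This time let $t$ be the latest refinement with $c_t\ne0$, and define
$$A'(x)=\sum_sc_sA_s(x+S_s-S_t)\in V_{i-1}.$$
Put $w=w_{K_t}(A_t(S_t))$, so that $w\ge2^{-H}\rho_t>0$. Every earlier $s$ in the group has already been refined, and hence
$$w_{K_t}(A_s(S_s))\le\Gamma^{-10}2^H\rho_s\le 2^{H+1}\Gamma^{-9}\rho_t\le \frac{w}{2\Gamma}.$$
The triangle inequality gives
$$w/2\le w_{K_t}(A'(S_t))\le2\Gamma w.$$
If $i=0$, this contradicts $A'=0$. If $i>0$, then $(A',U_t)$ was a collision of type $(i-1,j)$, again contradicting the choice of least level. So each group has at most $D$ members. ∎

*Proof of Theorem 4.2.* By Lemma 4.4 the encoder terminates. The decoder learns every sign, so distinct transcripts have distinct encodings.

Since $\kappa\le h^{2r+1}$, each type of level $k$ is refined at most $D^2h^k$ times. These refinements take $O(D^2h^kLH_k)\le\operatorname{poly}(B)h^{2r}$ bits, and there are $(r+1)^2$ types.

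Case 2 lowers the dimension of $K$, so it occurs at most $d$ times. In Case 3, convexity shows that $K$ contains a point orthogonal to $z$. Both that point and $\mu$ survive the first restriction, after which
$$|\mu\cdot z|\le w_K(z)\le2|\mu\cdot z|.$$
So $(Q,Q)$ is a collision of type $(r,r)$, and at least one refinement follows. Case 3 therefore occurs at most $(r+1)^2D^2h^{2r}$ times. Each integer $e$ satisfies $|e|\le\operatorname{poly}(B)\kappa$ and takes $O(B)$ bits.

Each input thus has at most $2^{\operatorname{poly}(B)h^{2r}}$ transcripts. Along one transcript, comparisons use at most $\kappa$ values of $S$ and $2^{O(DB)}$ tuples $Q$. The cost on that input is therefore determined by the position of $\mu$ relative to $J\le2^{\operatorname{poly}(B)h^{2r}}$ hyperplanes. For $N$ inputs, these hyperplanes produce $O(NJ)^d$ sign patterns. Shattering requires $2^N\le O(NJ)^d$, so $N=O(d\log(dJ))$. Finally, $h^{2r}\le4^r\kappa^{2r/(2r+1)}$. ∎

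### 4.3 Consequences for branch-and-bound

**Corollary 4.5.** On 0/1 programs of length at most $\ell$, jointly tuning $d$ weights on node and variable scoring rules of degree $r$ has pseudo-dimension at most $\operatorname{poly}(\ell,d)\,\kappa^{2r/(2r+1)}$.

*Proof.* Let $S$ list the sums $\sigma_v^\pm$, and let each branching be a round. Increments have $\operatorname{poly}(\ell)$ bits. Concatenate the weight vectors of the different steps. Each action is then selected by comparisons as in Definition 4.1. The tree has fewer than $2^{n+1}$ nodes, so we may assume $\kappa\le2^{n+1}$. Theorem 4.2 applies with $B=\operatorname{poly}(\ell,d)$. ∎

Take $\ell=\log^C\kappa$ for a sufficiently large constant $C$. For the rules of Theorem 3.5 (with $r=1$) and of Theorem 3.6, we conclude that
$$\operatorname{Pdim}=\widetilde\Theta\big(\kappa^{2r/(2r+1)}\big).$$
For $\varepsilon<\kappa/128$ and constant $\delta<1/64$, their optimal sample complexity is
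$$\widetilde\Theta\Big(\frac{\kappa^2}{\varepsilon^2}\,\kappa^{2r/(2r+1)}\Big).$$

## 5 Conclusions and future research

For scoring rules of degree $r$ on 0/1 programs, the factor $\kappa$ in the bound of [5] can be improved to $\kappa^{2r/(2r+1)}$ at the price of polynomial factors in the input length and the number of weights. No smaller exponent is possible.

The lower bounds need exact arithmetic. If every increment is rounded to a fixed grid with $\operatorname{poly}(\ell)$ bits, then $S$ takes only $2^{\operatorname{poly}(\ell)}$ values, and counting hyperplanes gives polynomial pseudo-dimension.

Several questions remain. Our rules for $r\ge2$ were designed for the proof. For the three linear scores together with the usual product score, we know only that the exponent lies between $2/3$ and $4/5$. Our simulation also uses the queue of open nodes as memory, and we do not know whether depth-first search has the same exponents.

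## A Omitted proofs from Section 3

### A.1 Proof of Lemma 3.2

**Step 1: an IP that follows a table.** Fix a set of *control variables*, including the registers, and a number $R\ge4$ of *stages*. A *table* assigns the following data to each address $e\in\{0,1\}^m$:

- sets $F_1,\dots,F_R$ of control variables;
- nonnegative integers $c_1,\dots,c_R$ and a positive integer $p$;
- nonnegative integers $\nu_{x,v,\beta}$ for control variables $x,v$ and $\beta\in\{0,1\}$.

Suppose a NAND circuit computes the table. Introduce one binary variable per gate. Let $\chi_{j,v}$ be the output indicating $v\in F_j$, and let $c_j[k]$, $p[k]$, and $\nu_{x,v,\beta}[k]$ be the output bits of weight $2^k$.

The IP also has binary variables $e_i,t_i$ for $i\le m$, $s_j$ for $j\le R$, and $u_{j,k}$. Write $t=\sum_it_i$, $v^1=v$, and $v^0=1-v$. Each symbol $y$ below, with or without subscripts, abbreviates $3y'-s_R$ for its own binary variable $y'$, and is constrained by $0\le y\le s_R$.

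We minimize
$$\sum_i i\,t_i+(m+1)(1-t)+\sum_{j,k}2^ku_{j,k}+4y$$
subject to
$$\begin{gathered}
t+\sum_js_j=1,\qquad t_i/2\le e_i\le1-t_i/2,\\
z\ge1-z'-t,\quad z\ge1-z''-t,\quad z\le2-z'-z''+t\qquad\text{for each gate }z=\operatorname{NAND}(z',z''),\\
(s_j+\chi_{j,v}-1)/2\le v\le1-(s_j+\chi_{j,v}-1)/2,\qquad u_{j,k}\ge s_j+c_j[k]-1,\\
y_{x,v,\beta,k}\ge x+v^\beta+\nu_{x,v,\beta}[k]+s_R-3,\\
y_k\le y,\qquad y_k\le p[k],\qquad \sum_k2^ky_k\ge\sum_{x,v,\beta,k}2^ky_{x,v,\beta,k}.
\end{gathered}$$

Consider a node where exactly $e_1,\dots,e_{i-1}$ are fixed, with $i\le m$. Then $t_1=\dots=t_{i-1}=0$, and the LP value is $i$. On the optimal face, $t_i=1$, $e_i=1/2$, and all $s,u,y'$ variables vanish. The later address bits, gate variables, and control variables range freely over $[0,1]$, so they are integral at a vertex. B&B must branch on $e_i$. It therefore begins by enumerating all addresses.

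Once $e$ is fixed, $t=0$ and the gate variables take their correct values. From now on we omit the constant $m+1$ from LP values. Consider a node where $e$ and some control variables are fixed. Call stage $j$ *open* if no variable of $F_j$ is fixed. Every other stage has $s_j=0$. We use three facts.

(a) If no stage is open, the node is infeasible.

(b) Suppose $j<R$ is the unique open stage of least cost $c_j$. Then the LP value is $c_j$, and the fractional variables are exactly those of $F_j$, all equal to $1/2$. Indeed, the objective is at least $\sum_{j'}s_{j'}c_{j'}$, so optimality forces $s_j=1$. The $u$ and $y'$ variables then have integral values, and the remaining unfixed control variables range freely over $[0,1]$.

(c) Suppose only stage $R$ is open and $F_R=\emptyset$. Then $s_R=1$, and the LP value is
$$c_R+\frac4p\min\sum_{x,v,\beta}\nu_{x,v,\beta}\max(0,x+v^\beta-1),$$
provided the minimum, taken over the unfixed control variables, is at most $p$. Every $y'$ is confined to $[1/3,2/3]$, so branching on one gives two infeasible children.

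**Step 2: instructions.** An *instruction* specifies a pair $\{x_1,x_2\}$ of control variables, a target $v$ outside the pair, integer times $0\le\tau<\tau'$, and rational vectors $\gamma_{x_1},\gamma_{x_2}\in[-3,3]^2$. Their coordinates are indexed by the direction $\beta$, with $0$ for down and $1$ for up. Using a dedicated control variable $\omega$, give the instruction an address with the following data:

| Stage $j$ | $1$ | $2$ | $3$ | $4,\dots,R-1$ | $R$ |
|---|---|---|---|---|---|
| $F_j$ | $\{x_1,x_2\}$ | $\{\omega\}$ | $\{v\}$ | $\{v\}$ | $\emptyset$ |
| $c_j$ | $10\tau$ | $10\tau+2$ | $10\tau'$ | $10\tau'+1$ | $10\tau'+1$ |

Set $\nu_{x,v,\beta}/p=(\gamma_x[\beta]+4)/8$ for $x\in\{x_1,x_2\}$, and let all other $\nu$ be zero.

At LP value $10\tau$, B&B branches on a *winner* $x\in\{x_1,x_2\}$. We call this the *read*. Both gains are $2$, so the winner's counts rise by one and its excess is unchanged. Both children then branch on $\omega$. This leaves four nodes of value $10\tau'$, each of which branches on $v$. We call these four branchings the *write*.

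Fact (c) applies to the eight resulting nodes. The loser has a positive cost coefficient, so it equals zero at every optimum. Unused control variables are unconstrained and hence integral. Each of these nodes therefore branches on some $y'$ and ends in two infeasible children.

In the write, the gain in direction $\beta$ is $1$ where $x=0$, and $3+\gamma_x[\beta]/2$ where $x=1$. Each case occurs twice, for a total of $8+\gamma_x[\beta]$. So the write adds $4$ to both counts of $v$ and adds exactly $\gamma_x$ to $\xi_v$.

Every instruction creates $2+4+8+16=30$ nodes below its address, whoever wins. Best-bound selection performs all reads and writes in the order of their times.

Give each unused address $F_1=\emptyset$, a cost $c_1$ exceeding every LP value at the used addresses, and still larger costs for the other stages. By (b), its LP solution is integral. We keep at least one address unused, so the IP is feasible. The resulting incumbent prunes nothing under a used address.

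**Step 3: evaluating the network.** Besides $(a,b)$, we use a *main* pair $(a_1,b_1)$, a *relay* pair $(a_2,b_2)$, and variables $z_2,\dots,z_R$. In each pair the first variable has the lower index. At time $1$, write zero to every control variable except $\omega$, using reads of the main or relay pair at time $0$.

The excesses of $b_1$ and $b_2$ will stay zero, and those of $a_1$ and $a_2$ will always have the form $(c,c)$ at reads. By (1) and calibration, $a_i$ wins exactly when $c\ge0$. We interpret its winning as the value $1$. Repeated reads do not change this value.

A *pulse* consists of two instructions that read the same value. The first adds a vector depending on that value, and the second later subtracts it. To copy a value to another pair, pulse $(1,1)$ for value $1$ and $(-1,-1)$ for value $0$. To compute a NAND, let each input pulse $(-1,-1)$ for value $1$ and $(2,2)$ for value $0$. These pulses begin one time unit before the receiving pair is read and end one unit after.

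Gate number $g\ge1$ appears on the main pair at time $10g+9$, as follows.

- For a constant gate, no pulse is needed.
- For a NAND, copy its inputs to the relay pair at times $10g+3$ and $10g+6$. These copies supply the two NAND pulses.
- For a query, a single instruction reads $(a,b)$ at time $10g+3$ and writes the corresponding $\pm(1,1)$ to $a_2$ at time $10g+5$. The relay pair is read at time $10g+6$ and copied to the main pair. Another instruction reads the main pair at time $10g+9$ and cancels the write to $a_2$ at time $10g+10$.

A load with interval $[g_1,g_2]$ is a pulse from its source gate, lasting from time $10g_1+1$ to time $10g_2+10$. Its vector is zero when the source is $0$. Accompany each such write to $a$ or $b$ by a simultaneous zero write to the other.

No read shares its time with a write, and no target belongs to the pair being read. Induction on time proves claims 1 and 2. Claim 3 holds because $a$ and $b$ receive equally many writes, and their pair is read exactly once per query.

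**Step 4: the output.** Leave the two input pulses of the last gate switched on. Add one address, with a time $\tau$ later than all other operations, having
$$F_1=\{a_1,b_1\},\qquad F_j=\{a_1,z_j\}\ \ (j\ge2),\qquad c_j=10\tau+2(j-1),\qquad \nu=0.$$
If the last gate is $1$, B&B branches on $a_1$, and both children are infeasible by (a). The tree then has
$$\kappa_0=2^{m+1}+1+30\cdot(\text{number of instructions})$$
nodes.

If the last gate is $0$, then $a_1$ has score below $2$, and B&B branches on $b_1$. Each $z_j$ with $j\le R-2$ has score $2$ and keeps that score, since its gains here equal $2$. B&B therefore builds a complete binary tree on $b_1,z_2,\dots,z_{R-2}$. With $R=\lceil\log_2\kappa\rceil+3$, this has at least $\kappa$ nodes.

Each gate or load yields $O(1)$ instructions that can be computed from its description. Hence $2^m=O(T+\log\kappa)$, and the table circuit and the IP have size $\operatorname{polylog}\kappa$. Rewiring a NAND does not change the number of instructions. ∎

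### A.2 Proof of Lemma 3.3

Write $P=P(M)$ as the product of the primes up to $x$. Chebyshev's bound gives $x=O(M)$. By the Chinese remainder theorem,
$$\frac ZP=\sum_{\text{primes }p\le x}\frac{c_p}p-z,\qquad c_p=Z\,(P/p)^{-1}\bmod p,$$
for an integer $z$ with $0\le z\le x$.

Product and remainder trees reduce an $O(M)$-bit integer modulo a list of moduli of total length $O(M)$ in time $M\operatorname{polylog}M$ on a multitape Turing machine [9, 10]. Use them to compute every $Z\bmod p$ and every $P\bmod p^2$. Dividing the latter by $p$ gives $(P/p)\bmod p$, and hence $c_p$. To find $z$, approximate $\sum_pc_p/p-Z/P$ to within $1/4$ and round.

Output a binary field for each integer $p\in[2,x]$, holding $c_p$ if $p$ is prime and zero otherwise. Output $z$ in unary, padded to length $x$. Attach a load $2^k/p$ to the bit of weight $2^k<p$ in field $p$, and a load $-1$ to each unary digit. The active loads sum to $Z/P$.

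It remains to turn this computation into a succinct circuit. We use a simple variant of the standard simulation of Turing machines [17]. A circuit for $t$ steps receives the machine state and the tape windows of radius $t$ around the heads. It returns the new state, the updated windows, and the head displacements. To simulate $2t$ steps, apply this circuit to the central windows, recenter with barrel shifters, apply it again, shift back, and add the displacements. The size satisfies $s(2t)=2s(t)+O(t\log t)$, so $s(t)=O(t\log^2t)$. A gate and its inputs can be located by following the $O(\log t)$ levels of this recursion, which takes $\operatorname{polylog}t$ time. The fragment is therefore succinct and has size $M\operatorname{polylog}M$. ∎
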